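\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\tb}{\tilde{\bm{\beta}}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\begin{center}
{\large \bf The sharp trade-off between maximal risk and model selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract: When the number of variables is fixed, every consistent model selection procedure has unbounded maximal risk relative to least squares. We determine the trade-off when the number $m$ of inactive variables, out of $p$, grows. We require the prediction risk never to exceed that of least squares by more than $b\sigma^2$, and put $\Lambda=\max\{1,\min(p^2,1/b)\}$. For every design, any consistent selection criterion can be converted into an estimator that meets this requirement and has the oracle property, at the cost of a factor $(1+o(1))\Lambda^{(1+o(1))/m}$ in signal strength. For some designs this cost is unavoidable. In particular, the worst-case price of dominating least squares is essentially $p^{2/m}$, and it disappears if and only if $m/\log p\to\infty$. For $b=O(m)$ we also find, for every design, the best selection error exponent under strong signals. It is that of an $F$ test with critical value $2+b/m$.

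\bigskip

\noindent {\bf Keywords:} Sparse linear models; Oracle property; Minimax estimation; Model selection consistency; Stein's identity; Constrained minimum criterion.

\section{Introduction}

Suppose that we observe
\begin{equation}
\by=\bX\bb+\bm{\varepsilon},\qquad \bm{\varepsilon}\sim N(\mathbf{0},\sigma^2\mathbf{I}_n), \label{model}
\end{equation}
where $\bX$ is a fixed $n\times p$ design matrix of rank $p<n$, and $\bb$ and $\sigma$ are unknown. An intercept, if present, is one of the columns. The true model is the set $S(\bb)=\{j:\beta_j\neq0\}$ of active variables. Two things are commonly asked of an estimator $\tb$. The first is the oracle property (Fan and Li, 2001). We use it in the strong sense that $\tb$ equals the least squares estimator of the true model with probability tending to one. The second is that the prediction risk
\[
R(\tb;\bb,\sigma)=\sigma^{-2}E_{\bb,\sigma}\|\bX(\tb-\bb)\|^2
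\]
be under control at every parameter value, including those at which the true model cannot be identified. The benchmark is least squares on the full model, which is minimax and has constant risk $p$.

These two demands are known to conflict. For fixed $p$, Yang (2005) and Leeb and P\"otscher (2008) showed that selection consistency forces the maximal risk to diverge, as it does for Hodges' estimator; see also Foster and George (1994). There are some positive results. The positive-part James--Stein estimator is minimax and chooses between two models (Baranchik, 1964; Sclove, Morris and Radhakrishnan, 1972). George (1986) constructed minimax estimators that shrink towards many subspaces without selecting one. For orthonormal designs, Zhou and Hwang (2005) and Maruyama (2014) gave minimax estimators that set individual coefficients to zero. Song and Cheng (2018) studied selection by estimators that attain the minimax rate over sparse classes, for orthonormal and independent Gaussian designs. These results do not determine how much selection accuracy must be given up for a prescribed bound on the maximal risk.

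Our starting point is the constrained minimum criterion (\textsc{cmc}) of Tsao (2019). It selects the sparsest model whose fitted vector lies within distance $\hat\sigma\sqrt{\kappa}$ of the full fit, where $\kappa$ is the critical value of a test at level $\alpha$. Tsao proved its consistency for fixed $p$ and left open how $\alpha$ is best chosen. By the triangle inequality, the constraint keeps the risk below $(\sqrt p+\sqrt\kappa)^2$, whichever admissible model is selected. When $p$ is large, $\kappa$ need only be of order $p$ for $\alpha$ to be very small. This suggests treating selection as a constrained problem in which the constraint is on the risk itself, in the spirit of Hodges and Lehmann (1952) and Bickel (1984). For $b\ge0$, let
\[
\cE_b=\{\tb:\ R(\tb;\bb,\sigma)\le p+b\mbox{ for all }\bb,\sigma\},
\]
so that $\cE_0$ is the class of minimax estimators. How well can a member of $\cE_b$ select?

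We answer this question when the number $m$ of inactive variables tends to infinity, however slowly. The loss in signal strength is governed by
\begin{equation}
\Lambda=\max\{1,\min(p^2,1/b)\},\qquad 1/0=\infty. \label{Lambda}
\end{equation}
Whatever any criterion can select consistently at noise level $\tau\sigma$, a member of $\cE_b$ can select at noise level $\sigma$, once $\tau$ is slightly above $\Lambda^{1/m}$. This requires no condition on the correlations of the variables or on the form of the criterion. The statement fails when $\tau$ is slightly below $\Lambda^{1/m}$. The probability of a selection error under strong signals is governed by the critical value $2+b/m$ of an $F$ test.

Section 2 states the results, and Section 3 applies them to the \textsc{cmc} and to thresholding. Section 4 discusses their scope. All proofs of the theorems are in the Appendix.

\section{Model selection under a risk constraint}

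Let $V$ be the column space of $\bX$ and $\hat\by$ the projection of $\by$ on $V$. Put $\nu=n-p$ and $\hat\sigma^2=\|\by-\hat\by\|^2/\nu$. For a model $S\subset\{1,\dots,p\}$, let $m_S=p-|S|$, let $V_S$ be the span of the columns in $S$, and let $Q_S$ be the projection on the orthogonal complement of $V_S$ in $V$. We write $\hb_S$ for the least squares estimator of $S$, padded with zeros, and
\[
F_S=\|Q_S\by\|^2/(m_S\hat\sigma^2)
\]
for its $F$ statistic. A {\em selector} $\hat S$ is any measurable map from $\mathbb{R}^n$ to models.

For $\tau>1$, define the perturbed response
\[
\by^*=\by+(\tau^2-1)^{1/2}\hat\sigma Z,
\]
where $Z\sim N(\mathbf 0,\mathbf I_n)$ is independent of $\by$. Related perturbations are used by Breiman (1992) and Tian and Taylor (2018). The probability $P\{\hat S(\by^*)=S\mid\by\}$ measures the stability of the choice $S$, much as in Meinshausen and B\"uhlmann (2010). Our first theorem says that a stable choice which passes an $F$ test can always be reported with its ordinary least squares fit.

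\begin{thm}\label{thm1}
Fix $\eta\in(0,1)$ and $c>1$. There is $M=M(\eta,c)$ with the following property. Let $n\ge(1+\eta)p$, $M\le m\le p$, $b\ge0$ and
\begin{equation}
(1+\eta)\sqrt c\,\Lambda^{(1+\eta)/m}\le\tau\le p, \label{tau}
\end{equation}
and put $c_d=\min\{c,(1-\eta)(2+b/d)\}$. For every design and every selector $\hat S$ there is a non-randomized estimator $\tb$ such that
\[
R(\tb;\bb,\sigma)<p+b\quad\mbox{for all }\bb,\sigma,
\]
and $\tb=\hb_S$ whenever
\[
m_S\ge m,\qquad F_S\le c_{m_S},\qquad P\{\hat S(\by^*)=S\mid\by\}\ge3/4 .
\]
Consequently, if $\bb$ has $d\ge m$ zero coefficients, then
\begin{equation}
P_{\bb,\sigma}(\tb\ne\hb_{S(\bb)})\le P(F_{d,\nu}>c_d)+4P_{\bb,\sigma}\{\hat S(\by^*)\ne S(\bb)\}. \label{bound}
\end{equation}
\end{thm}

The estimator is given explicitly in the Appendix. For $b=0$ it strictly dominates least squares in finite samples, however poor the selector may be. The next theorem is our main result. It identifies the price of the risk constraint in signal strength.

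\begin{thm}\label{thm2}
Fix $\eta\in(0,1)$. Let $p$, $m$, $b$ and $\tau$ depend on $n$, with $n\ge(1+\eta)p$, $m\le p$ and $m\to\infty$.

{\rm (a)} Suppose $(1+\eta)\Lambda^{(1+\eta)/m}\le\tau\le p$. Take any designs, and any sets $\Theta_n$ of pairs $(\bb,\sigma)$ in which $\bb$ has at least $m$ zero coefficients. If some selectors satisfy
\begin{equation}
\sup_{(\bb,\sigma)\in\Theta_n}P_{\bb,\tau\sigma}\{\hat S\ne S(\bb)\}\to0, \label{cons}
\end{equation}
then some estimators $\tb\in\cE_b$ satisfy
\begin{equation}
\sup_{(\bb,\sigma)\in\Theta_n}P_{\bb,\sigma}(\tb\ne\hb_{S(\bb)})\to0. \label{oracle}
\end{equation}

{\rm (b)} Suppose $1\le\tau\le(1-\eta)\Lambda^{(1-\eta)/m}$. There are designs, and sets $\Theta_n$ in which every $\bb$ has exactly $m$ zero coefficients, such that (\ref{cons}) holds for some selectors while
\[
\sup_{\tb\in\cE_b}\ \inf_{(\bb,\sigma)\in\Theta_n}P_{\bb,\sigma}\{S(\tb)=S(\bb)\}\to0.
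\]
\end{thm}

We note three consequences.
\begin{itemize}
\item[1.] If $m/\log p\to\infty$, part (a) applies with $b=0$ and any fixed $\tau>1$. Sharp signal thresholds for consistent selection are then attained, constants included, by estimators that dominate least squares. By part (b), no weaker condition on $m$ gives this for all designs and parameter sets.
\item[2.] If $b=0$ and $m/\log p\to k\in(0,\infty)$, the critical factor is exactly $e^{2/k}$. If $m=o(\log p)$, it is $p^{(2+o(1))/m}$ and diverges.
\item[3.] If $b$ decreases more slowly than every exponential in $m$, the critical factor tends to one, whatever the size of $p$.
\end{itemize}

Even with arbitrarily strong signals, a member of $\cE_b$ must sometimes miss the true model. To measure how often, define
\[
\err(\tb,S)=\lim_{a\to\infty}\ \sup\Big\{P_{\bb,\sigma}\{S(\tb)\ne S\}:\ S(\bb)=S,\ |\beta_j|\ge a\sigma\mbox{ for }j\in S\Big\}.
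\]
For $u\ge1$, the Chernoff exponent of $P(F_{m,\nu}>u)$ is
\[
K(u)=\frac{m+\nu}{2}\log\frac{um+\nu}{m+\nu}-\frac m2\log u .
\]

\begin{thm}\label{thm3}
Take any design and any model $S$ with $m_S=m\ge1$.

{\rm (a)} Every $\tb\in\cE_b$ has $\err(\tb,S)\ge\frac14e^{-2(m+b+1)}$.

{\rm (b)} Fix $\eta\in(0,1)$. If $n\ge(1+\eta)p$ and $0\le b\le m/\eta$, then, as $m\to\infty$,
\[
\inf_{\tb\in\cE_b}\err(\tb,S)=\exp\{-(1+o(1))K(2+b/m)\},
\]
uniformly in all other quantities. The exponent is attained by applying Theorem \ref{thm1} to the \textsc{cmc}.
\end{thm}

For bounded $m$, part (a) is a quantitative form of the impossibility results cited in Section 1. Part (b) ties the level of the test to the risk that one is willing to bear. On the logarithmic scale, the smallest level compatible with an excess risk $b$ is
\[
\alpha=P(F_{m,\nu}>2+b/m).
\]
For $b=0$, the constraint $F_S\le2$ says that Mallows' $C_p$ of $S$ is no larger than that of the full model. If also $\nu/m\to\infty$, the optimal exponent is asymptotic to $m(1-\log2)/2$.

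\section{Application to two selection criteria}

We first consider fixed signals, as in Tsao (2019), but allow $p$ to grow. Fix $a>0$ and $\eta\in(0,1)$. Assume that $1\le m\le p\le n^{1-\eta}$ and that the smallest eigenvalue of $\bX^T\bX$ is at least $a^2n$. Let $\Theta_n$ consist of all $(\bb,\sigma)$ with at least $m$ zero coefficients and $|\beta_j|\ge a\sigma$ for all active $j$.

\begin{cor}
Let $b$ be bounded. Estimators in $\cE_b$ with the oracle property (\ref{oracle}) exist if and only if $m\to\infty$. In that case they can be chosen to dominate least squares for all large $n$, and to equal the \textsc{cmc} solution with $\kappa=n^{1-\eta/2}$ with probability tending to one.
\end{cor}

Necessity follows from Theorem \ref{thm3}(a), since $\hb_S$ has support $S$ almost surely. For sufficiency, take $b=0$ and $\tau=2p^{4/m}=n^{o(1)}$. Under $P_{\bb,\tau\sigma}$ we have $\|\hat\by-\bX\bb\|/\hat\sigma=O_p(\sqrt p)=o_p(\sqrt\kappa)$, so the \textsc{cmc} accepts the true model with probability tending to one. Simultaneously for all models $T$ that omit an active variable,
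\[
\|Q_T\by\|/\hat\sigma\ge(1+o_p(1))a^2\sqrt n/\tau-O_p(\sqrt p),
\]
which is of larger order than $\sqrt\kappa$. Thus the \textsc{cmc} satisfies (\ref{cons}), and Theorem \ref{thm2}(a) applies. The same argument with $\tau=1$ shows that the \textsc{cmc} solution also satisfies (\ref{oracle}), which proves the last assertion.

We next consider the weakest identifiable signals. Let $\bX^T\bX=\mathbf I$, $\sigma=1$, $n\ge(1+\eta)p$ and $p\to\infty$. Suppose that there are $s\le p/2$ active variables, with
\[
|\beta_j|\ge(1+\eta)\big\{\sqrt{2\log(p-s)}+\sqrt{2\log s}\big\}.
\]
The expression in braces is the boundary for exact recovery; see Butucea, Ndaoud, Stepanova and Tsybakov (2018). For $\tau=1+\eta/2$, thresholding the least squares coefficients at $\tau\sqrt{2\log(p-s)}$ satisfies (\ref{cons}) by a union bound. The hard thresholding estimator has maximal risk of order $p\log p$. Theorem \ref{thm2}(a) gives an estimator with the oracle property on the same set and maximal risk $p$.

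\section{Concluding remarks}

In Theorem \ref{thm1} the test no longer searches for the model, as it does in the \textsc{cmc}. Any criterion may do the search. The test, together with a stability check, decides whether its answer can be reported without shrinkage. When the answer cannot be reported, the estimator need not be sparse.

The results concern Gaussian errors, prediction loss and $p/n$ bounded away from one. We have not tried to make $M$ small, and we make no claim about performance at small $m$. The estimator contains a sum over $\binom pm$ models, whose only purpose is to remove an excess risk of order at most $p^{-2}$. The rest of it is an average over perturbed runs of the selector.

Theorem \ref{thm3} is sharp for each design. Theorem \ref{thm2} is sharp in the worst case, and its lower bound uses a highly collinear design and a specially chosen parameter set. When $m=O(\log p)$, the price for a given design may be smaller, and we have not determined it.

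\section*{Appendix}

We identify $V$ with $\mathbb{R}^p$. For a Lipschitz vector field $h$, put
\[
\cR h=\|h\|^2+2\dv h .
\]
This is Stein's (1981) unbiased estimate of the excess risk of $z+h(z)$ when $z$ is normal with identity covariance. It is convex in $h$. Inequalities involving derivatives hold almost everywhere. Let
\[
w(z)=\max_{T:\,m_T=m}\,(1+\|Q_Tz\|^2)^{-1}.
\]
A model with $m_S\ge m$ is contained in one with $m_T=m$, so
\begin{equation}
1\le(1+\|Q_Sz\|^2)\,w(z)\quad\mbox{if }m_S\ge m. \label{w}
\end{equation}

\begin{lem}\label{lem}
Fix $\eta\in(0,1)$ and $c>1$. There are $M$ and $C$, depending only on $\eta$ and $c$, with the following property. Let $M\le m\le p$, $b\ge0$ and $0<\lambda\le2p$, with
\begin{equation}
1+\lambda^2/c\ge(1+\eta)^2\Lambda^{2(1+\eta)/m}. \label{lam}
\end{equation}
Let $\pi_S:\mathbb{R}^p\to[0,1]$ be measurable with $\sum_S\pi_S=1$. Put $q_S(z)=E\pi_S(z+\lambda Z)$, where $Z$ is standard normal, and $r_d^2=\min\{cd,(1-\eta)(2d+b)\}$. Then there is a bounded Lipschitz field $h$ such that
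\begin{itemize}
\item[\rm(i)] $h(z)=-Q_Sz$ whenever $m_S\ge m$, $q_S(z)\ge3/4$ and $\|Q_Sz\|\le r_{m_S}$;
\item[\rm(ii)] $\cR h\le b-w/(4p^3)$;
\item[\rm(iii)] $\|h\|^2\le Cp^4w$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} Below, $C$ and $\gamma$ are positive constants depending only on $\eta$ and $c$; the value of $C$ may change, and $M$ is taken sufficiently large. Step 1 gives a small gain everywhere. Steps 2 and 3 give a gain of order $m_S$ near stable choices, at an exponentially small cost elsewhere. Step 4 spends this gain on exact projection.

\medskip\noindent{\em Step 1: a global field.} We use multiple shrinkage, as in George (1986). Put $a=(m-3)/2$, $N=\binom pm$ and $w_T=(1+\|Q_Tz\|^2)^{-1}$, and define
\[
G=\sum_{T:\,m_T=m}w_T^a,\qquad h_0=2\nabla G/G .
\]
The first and second derivatives of $w_T^a$ are bounded by multiples of $w_T^a$, so $h_0$ is bounded and Lipschitz. Direct calculation gives $\cR h_0=4\Delta G/G$ and
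\[
\Delta w_T^a\le-2a(m-2a-2)w_T^{a+1}=-2aw_T^{a+1},\qquad \|\nabla w_T^a\|\le2aw_T^{a+1/2}.
\]
By the power mean inequality, $\sum_Tw_T^{a+1}/G\ge(G/N)^{1/a}\ge N^{-1/a}w$. Since $N\le p^m$,
\begin{equation}
\cR h_0\le-p^{-2m/(m-3)}w,\qquad \|h_0\|^2\le4p^2w. \label{h0}
\end{equation}

\medskip\noindent{\em Step 2: a field tangent to spheres.} Fix $\delta=\delta(\eta)\in(0,1)$ with $(1-\delta)(1+\eta)>1$. For $d\ge m$, set
\[
l=\delta d,\qquad j=d-1-l,\qquad s_0^{-2}=1+\frac{(1-\delta)\lambda^2}{c},\qquad A=\frac{\delta}{4\lambda^2s_0^2}.
\]
By (\ref{lam}), $\lambda^2\ge2\eta$. Hence $A$ and $1-s_0^2$ lie between positive constants, and
\begin{equation}
\lambda^2\le Cs_0^{-2},\qquad s_0^{-1}\ge(1+\eta)^{1/2}\Lambda^{(1+\eta)/m}. \label{s0}
\end{equation}

Fix an axis through the origin of $\mathbb{R}^d$. For $v\neq0$, let $v_\perp$ be the part of $v$ orthogonal to the axis, and put $s=\|v_\perp\|/\|v\|$ and $t(v)=v_\perp-s^2v$. Then $\nabla s^2=2t/\|v\|^2$, and
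\[
t\cdot v=0,\qquad \|t\|^2=\|v\|^2s^2(1-s^2),
\]
\[
t\cdot\nabla s=s(1-s^2),\qquad \dv t=(d-1)(1-s^2)-s^2 .
\]
Let $\psi(s)=\min\{1,(s_0/s)^j\}$. Let $\zeta$ equal $1$ on $[0,\frac32\lambda\sqrt d]$, equal $0$ on $[2\lambda\sqrt d,\infty)$, and be linear in between. Define
\[
f(v)=-A\,\zeta(\|v\|)\,\psi(s)\,t(v),\qquad f(0)=0 .
\]
This field is bounded and Lipschitz, uniformly in the axis, because $\psi t$ is homogeneous of degree one and Lipschitz on the unit sphere.

As $t\cdot v=0$, the derivative of $\zeta$ does not enter the divergence. Using $s\psi'\ge-j\psi$, and $\psi s^2\le s_0^2$ (valid since $j\ge2$), we obtain
\[
\dv f\le-A\zeta\psi\{l(1-s^2)-s^2\},\qquad \|f\|^2\le A\zeta\psi\, l(1-s^2)\le Cd .
\]
Therefore $\cR f\le A\zeta\psi\{2s^2-l(1-s^2)\}$. The right side is positive only if $s^2>l/(l+2)$, and then $\psi\le s_0^j(1+2/l)^{j/2}\le e^{1/\delta}s_0^j$. It follows that
\begin{equation}
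\cR f\le Cs_0^j\zeta(\|v\|),\qquad\mbox{and}\qquad \cR f\le-\gamma d\ \mbox{ if }s\le s_0,\ \|v\|\le\tfrac32\lambda\sqrt d. \label{f}
\end{equation}

\medskip\noindent{\em Step 3: averaging over the perturbation.} Suppose $d=m_S\ge m$ and $0<\|Q_Su\|\le2(\sqrt c+\lambda)\sqrt d$. Let $f_S(z,u)=f(Q_S(z-u))$, where $f$ is the field of Step 2 on the range of $Q_S$, with axis spanned by $Q_Su$. In all other cases put $f_S=0$. With $\phi$ the $N(0,\lambda^2\mathbf I_p)$ density, define
\[
h_1(z)=\sum_S\int\pi_S(u)f_S(z,u)\phi(u-z)\,du .
\]
This field is bounded and Lipschitz. The gradient of $\phi(u-z)$ in $z$ is parallel to $z-u$, and $f_S(z,u)$ is orthogonal to $z-u$. So differentiating $\phi$ contributes nothing to $\dv h_1$; this is why no regularity of $\pi_S$ is needed. By Jensen's inequality,
\begin{equation}
\cR h_1(z)\le\sum_S\int\pi_S(u)\,\cR f_S(z,u)\,\phi(u-z)\,du, \label{jensen}
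\end{equation}
where $\cR$ acts on $z$.

A term can contribute to $h_1(z)$ or to (\ref{jensen}) only if $\|Q_Sz\|\le(2\sqrt c+4\lambda)\sqrt d$. In that case (\ref{w}) gives $1\le C\lambda^2d\,w(z)$. Thus $\|h_1\|^2\le Cp^4w$. By (\ref{s0}) and (\ref{f}), for every $d\ge m$,
\begin{equation}
\cR f_S(z,u)\le Cd\,s_0^{(1-\delta)d-3}\,w(z)\le\tfrac12\Lambda^{-m/(m-3)}w(z). \label{left}
\end{equation}
In the last step, the power of $1+\eta$ in (\ref{s0}) absorbs $Cd$, and $(1+\eta)(1-\delta-3/m)\ge m/(m-3)$ for $m\ge M$.

Now fix $S$ with $d=m_S\ge m$, and take $z$ in
\[
B_S=\{z:\ q_S(z)>1/2,\ \|Q_Sz\|<r_d+1\}.
\]
Write $u=z+\lambda Z$, $x=Q_Sz$, $g=Q_SZ$ and $\omega=g/\|g\|$. We have $E(x\cdot\omega)^2=\|x\|^2/d\le4c$. So, with probability at least $3/4$,
\begin{equation}
(1-\delta/8)\sqrt d\le\|g\|\le\tfrac32\sqrt d,\qquad |x\cdot\omega|\le\delta\lambda\sqrt d/8. \label{good}
\end{equation}
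On this event, $Q_Su=x+\lambda g$ has norm at most $2(\sqrt c+\lambda)\sqrt d$. Its component along $\omega$ is at least $(1-\delta/4)\lambda\sqrt d$, and its part orthogonal to $\omega$ has norm at most $\|x\|$. The sine $s$ of the angle between $Q_Su$ and $v=Q_S(z-u)=-\lambda g$ therefore satisfies
\[
s^{-2}\ge1+\frac{(1-\delta/4)^2\lambda^2d}{(\sqrt{cd}+1)^2}\ge s_0^{-2}.
\]
By (\ref{f}), $\cR f_S\le-\gamma d$ on the event (\ref{good}). The expectation of $\pi_S(u)$ over this event is at least $1/2-1/4$. Hence (\ref{jensen}) and (\ref{left}) give $\cR h_1\le1-\gamma d/4$ on $B_S$.

Put $h_2=(h_0+h_1)/2$. If $\Lambda=p^2$, the bound in (\ref{left}) is half the gain in (\ref{h0}). Otherwise it is at most $1/\Lambda\le b$. By convexity,
\begin{equation}
\cR h_2\le b-\frac{w}{4p^3},\qquad \|h_2\|^2\le Cp^4w,\qquad \cR h_2\le1-\frac{\gamma m_S}{8}\ \mbox{ on }B_S. \label{h2}
\end{equation}

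\medskip\noindent{\em Step 4: exact projection.} The open sets $B_S$ are disjoint, since $\sum_Sq_S=1$. For $d=m_S\ge m$, put
\[
\theta_S(z)=\frac\pi2\Big[\min\{1,\ 4q_S(z)-2,\ r_d+1-\|Q_Sz\|\}\Big]_+ .
\]
This vanishes outside $B_S$. Since $\nabla q_S(z)=E\{Z\pi_S(z+\lambda Z)\}/\lambda$ has norm at most $1/\lambda$, we have $\|\nabla\theta_S\|\le C$. Define
\[
h(z)=h_2(z)-\sum_{S:\,m_S\ge m}\sin^2\theta_S(z)\,\{h_2(z)+Q_Sz\}.
\]
Then $h$ is bounded and Lipschitz and satisfies (i). It satisfies (iii) by (\ref{w}) and (\ref{h2}), because $\|Q_Sz\|^2\le4cp$ on $B_S$. Outside the sets $B_S$, (ii) follows from (\ref{h2}).

On $B_S$, write $\theta=\theta_S$, $k(z)=-Q_Sz$ and $W=\sin\theta\cos\theta\,(k-h_2)$. The following computation is a form of the IMS localization formula (Cycon et al., 1987):
\begin{align*}
\cR h&=\cos^2\theta\,\cR h_2+\sin^2\theta\,\cR k-\|W\|^2+4W\cdot\nabla\theta\\
&\le\max(\cR h_2,\cR k)+4\|\nabla\theta\|^2 .
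\end{align*}
Here $\cR k=\|Q_Sz\|^2-2d\le(r_d+1)^2-2d\le b-\eta d$. With (\ref{h2}), this gives $\cR h\le b-1$ on $B_S$, which completes the proof of (ii). \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm1}.} Condition on the residual vector $\mathbf e=\by-\hat\by$, which is independent of $\hat\by$. Put
\[
\rho=1+\eta/2,\qquad \tilde\sigma^2=\hat\sigma^2/\rho,\qquad \lambda^2=\rho(\tau^2-1),
\]
and let $\pi_S(u)=P\{\hat S(\tilde\sigma u+\mathbf e+\lambda\tilde\sigma Z')=S\mid\mathbf e\}$, where $Z'$ is standard normal on $V^\perp$. Then $q_S(\hat\by/\tilde\sigma)=P\{\hat S(\by^*)=S\mid\by\}$.

We have $\lambda\le2p$ and $1+\lambda^2/(\rho c)\ge\tau^2/c$. So (\ref{tau}) allows us to apply Lemma \ref{lem} with $(\eta/2,\rho c)$ in place of $(\eta,c)$. The resulting $h$ is jointly measurable in $z$ and $\mathbf e$, by its construction. Define $\tb$ by
\[
\bX\tb=\hat\by+\tilde\sigma\,h(\hat\by/\tilde\sigma).
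\]
Since $\rho(1-\eta)\le1-\eta/2$, the condition $F_S\le c_{m_S}$ implies $\|Q_S\hat\by/\tilde\sigma\|\le r_{m_S}$. By (i), $\tb=\hb_S$ under the stated conditions. Markov's inequality, applied to $1-q_{S(\bb)}$, then gives (\ref{bound}).

Let $U=\tilde\sigma^2/\sigma^2\sim\chi^2_\nu/(\rho\nu)$. Stein's identity given $\mathbf e$, followed by (ii) and (iii), yields
\begin{align*}
R(\tb;\bb,\sigma)-p&=E\big\{(U\|h\|^2+2\dv h)(\hat\by/\tilde\sigma)\big\}\\
&\le b+E\Big[\Big\{Cp^4(U-1)_+-\frac1{4p^3}\Big\}w(\hat\by/\tilde\sigma)\Big].
\end{align*}
The ratio $w(\hat\by/\tilde\sigma)/w(\hat\by/\sigma)$ lies between $\min(U,1)$ and $\max(U,1)$. By independence, the last expectation is at most
\[
E\{w(\hat\by/\sigma)\}\Big[Cp^4E\{U(U-1)_+\}-\frac{E\min(U,1)}{4p^3}\Big].
\]
Since $\nu\ge\eta p$, the quantity $E\{U(U-1)_+\}\le\{EU^4\,P(\chi^2_\nu>\rho\nu)\}^{1/2}$ is exponentially small in $p$. Also $E\min(U,1)\ge1/4$ for large $p$. The bracket is therefore negative for $p\ge M$. \hfill$\Box$

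\bigskip

\noindent{\bf Proof of Theorem \ref{thm2}(a).} Apply Theorem \ref{thm1} with $\eta/3$ in place of $\eta$ and with $\sqrt c=1+\eta/3$. Then $c_d\ge\min(c,4/3)>1$, so the first term in (\ref{bound}) tends to zero uniformly in $d\ge m$.

For the second term, note that $\by^\circ=\by+(\tau^2-1)^{1/2}\sigma Z$ has law $P_{\bb,\tau\sigma}$. Put $U=\hat\sigma^2/\sigma^2$. Conditioning on $\by$ shows that the Kullback--Leibler divergence of the law of $\by^*$ from that of $\by^\circ$ is at most
\[
\frac n2E(U-1-\log U)\le\frac n2\log E(1/U)\le\frac n{\nu-2},
\]
which is bounded. By the data processing inequality,
\[
P\{\hat S(\by^*)\ne S(\bb)\}\,\log\frac1{P\{\hat S(\by^\circ)\ne S(\bb)\}}\le\frac n{\nu-2}+\log2 .
\]
So (\ref{cons}) makes the second term tend to zero uniformly on $\Theta_n$. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm2}(b).} We use the random coding argument of Shannon (1948) to pack many identifiable models into a region on which an estimator in $\cE_b$ can hardly move the data.

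The hypothesis gives $(1-\eta)^{-m}\le\Lambda\le p^2$. Hence $\Lambda\to\infty$, $m=O(\log\Lambda)$ and $b\le1/\Lambda$. Put
\[
\ell^2=\Lambda^{1-\eta/2},\qquad \rho=(1-\eta)^{-1/3},\qquad N=\big\lceil\{\ell/(\rho^2\tau)\}^m\big\rceil .
\]
We take $n$ large throughout, so that in particular $\ell\ge\rho^2\tau$.

\medskip\noindent{\em Step 1: a code.} Let $v_m$ be the volume of a ball of radius $\sqrt m$ in $\mathbb{R}^m$. Cubes of side $1/m$ have half-diagonal $\sqrt m/(2m)$. So, for $r\ge1$, any ball of radius $r\sqrt m$ contains between $\frac12(mr)^mv_m$ and $2(mr)^mv_m$ points of $m^{-1}\mathbb{Z}^m$.

Draw $2N$ independent uniform points from the lattice points of norm at most $\ell\sqrt m$. Observe one of them in $N(0,\tau^2\mathbf I_m)$ noise. Decode by the unique index whose point is within distance $\rho\tau\sqrt m$ of the observation, and count an error if there is no unique such index. The average error probability is at most
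\[
P(\chi^2_m>\rho^2m)+8N(\rho\tau/\ell)^m\le o(1)+16\rho^{-m}=o(1).
\]
Fix a draw that does at least this well, and discard the worse half of its points. This leaves distinct points $x^1,\dots,x^N$ whose maximal decoding error is $o(1)$.

\medskip\noindent{\em Step 2: the design.} Let $g=\lfloor\ell m^{3/2}\rfloor$. Since $\ell\le p^{1-\eta/2}$ and $m=O(\log p)$, we have $m(2g+1)\le p$. Write a vector $\mu\in V$ in orthonormal coordinates as $(u,z)$, with $u\in\mathbb{R}^m$. Label $2gm$ of the coordinates of $z$ as $z_{kl}$, for $1\le k\le m$ and $0<|l|\le g$, and label the others $z_j$. With the convention $z_{k0}=0$, define
\[
\beta_{kl}=u_k-p^{-4}z_{kl}\quad(|l|\le g),\qquad \beta_j=z_j .
\]
This is a linear bijection from $\mu$ to $\bb$. Let $\bX$ be its inverse.

Put $z^\circ_{kl}=p^4l/m$ and $z^\circ_j=p^4$. For $x^i=(l_1,\dots,l_m)/m$ and $\|z-z^\circ\|\le p^3$, let $\bb^i(z)$ correspond to $(u,z)$ with $u_k=p^{-4}z_{kl_k}$. Then
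\[
\|u-x^i\|\le1/p,\qquad |\beta_{kl}-(l_k-l)/m|\le2/p<1/m,\qquad \beta_j\ne0 .
\]
The zero coefficients are therefore exactly the $m$ coefficients $\beta_{kl_k}$. The support $S_i$ of $\bb^i(z)$ depends only on $i$, and these supports are distinct.

Let $\Theta_n$ consist of all the pairs $(\bb^i(z),1)$, and let $y_1$ denote the first $m$ coordinates of $\hat\by$. Applying the decoder to $y_1$ gives (\ref{cons}), since a shift of length $1/p$ changes probabilities by at most $1/p$.

\medskip\noindent{\em Step 3: the lower bound.} Take $\tb\in\cE_b$ and $\sigma=1$. Give $u$ and $z$ the independent priors $N(0,(\ell^2-1)\mathbf I)$ and $N(z^\circ,(p^4-1)\mathbf I)$. Let $P_*$ be the marginal law of $\by$ and $\mu_B$ the posterior mean of $\mu$. The Bayes risk is $p-J$, where
\[
J=E_*\|\mu_B-\hat\by\|^2=m/\ell^2+(p-m)/p^4\le2m/\ell^2 .
\]
The risk constraint gives $E_*\|\bX\tb-\mu_B\|^2\le J+b$. Hence
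\[
E_*\|\bX\tb-\hat\by\|^2\le4J+2b\le10m/\ell^2 .
\]
The events $H_i=\{S(\tb)=S_i,\ \|\bX\tb-\hat\by\|\ge1\}$ are disjoint. So $P_*(H_i)\le10m/(\ell^2N)$ for some $i$.

Let $P_i$ be the law of $\by$ when $u=x^i$ and $z$ has the prior above. Then
\[
\frac{dP_i}{dP_*}=\ell^m\exp\Big\{\frac{\|y_1\|^2}{2\ell^2}-\frac{\|y_1-x^i\|^2}2\Big\}.
\]
Under $P_i$, $W=\|y_1-x^i\|^2$ is $\chi^2_m$. The exponent is at most $\{(\sqrt m+\sqrt W/\ell)^2-W\}/2=o_p(m)$. Thus the ratio is at most $(\rho\ell)^m$ with probability tending to one, and
\[
P_i(H_i)\le o(1)+10m(\rho^3\tau)^m/\ell^2\le o(1)+10m\Lambda^{-\eta/2}=o(1).
\]

The prior probability of $\|z-z^\circ\|>p^3$ is at most $1/p$. So $P_i$ is within total variation distance $2/p$ of a mixture of the laws $P_{\bb^i(z),1}$, and one of these laws gives $H_i$ probability $o(1)$. On the event $S(\tb)=S_i$ we have $\|\bX\tb-\hat\by\|^2\ge\|Q_{S_i}\by\|^2$, which is $\chi^2_m$ under that law. The probability of this event is therefore at most $o(1)+P(\chi^2_m<1)=o(1)$. None of these bounds depends on $\tb$. \hfill$\Box$

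\bigskip

\noindent{\bf Proof of Theorem \ref{thm3}.} {\em Lower bounds.} Take $\tb\in\cE_b$ and let $H=\{S(\tb)=S\}$. Fix $u\ge1$ and $\sigma_0^2\in[1,u]$. Put $L^2=p+u$ and $v=a\bX\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$.

For $\theta$ in the range of $Q_S$, let $P_\theta$ be the law of $\by$ when $\sigma=1$ and $\bX\bb=\xi+\theta$, with $\xi\sim N(v,(L^2-1)\mathbf I)$ on $V_S$. The Bayes risk for $\xi$ is $(p-m)(1-L^{-2})$. On $H$, the loss in the range of $Q_S$ is $\|\theta\|^2$. Therefore
\begin{equation}
\|\theta\|^2P_\theta(H)\le m+b+1. \label{key}
\end{equation}
Let $P^0$ be the law of $\by$ when $\sigma=\sigma_0$ and $\bX\bb\sim N(v,(L^2-\sigma_0^2)\mathbf I)$ on $V_S$. Then $\limsup_{a\to\infty}P^0(H^c)\le\err(\tb,S)$. Under $P^0$ and every $P_\theta$, the projection of $\by$ on $V_S$ has the same law and is independent of the rest of $\by$.

For (a), take $u=\sigma_0=1$ and $\|\theta\|^2=2(m+b+1)$. By (\ref{key}) and the Cauchy--Schwarz inequality,
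\[
1/4\le P_\theta(H^c)^2\le e^{\|\theta\|^2}P^0(H^c).
\]

For (b), fix $\delta\in(0,1)$, and take $u=2+b/m+\delta$ and $\sigma_0^2=(um+\nu)/(m+\nu)$. Let $P^1$ be the mixture of $P_\theta$ over $\theta\sim N(0,(u-1)\mathbf I_m)$. By (\ref{key}), for large $m$,
\[
P^1(H)\le\frac{m+b+1}{(u-1)(m-2)}\le1-\gamma,
\]
where $\gamma=\gamma(\delta,\eta)>0$. A calculation gives
\begin{equation}
\log\frac{dP^1}{dP^0}=K(u)+\frac{u-1}{2u(um+\nu)}\big\{\nu\|Q_S\by\|^2-um\|\by-\hat\by\|^2\big\}. \label{lr}
\end{equation}
Under $P^1$, $\|Q_S\by\|^2\sim u\chi^2_m$ and $\|\by-\hat\by\|^2\sim\chi^2_\nu$ are independent. So (\ref{lr}) has mean $K(u)$ and variance at most $u^2m$. By Chebyshev's inequality,
\[
P^0(H^c)\ge(\gamma/2)\exp\{-K(u)-u\sqrt{2m/\gamma}\}.
\]
Now $K'(u)=m\nu(u-1)/\{2u(um+\nu)\}$ and $\nu\ge\eta m$. Hence
\begin{equation}
0\le K'\le m/2,\qquad K(2)\ge\gamma'm, \label{K}
\end{equation}
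for some $\gamma'=\gamma'(\eta)>0$. Letting $m\to\infty$ and then $\delta\to0$ proves the lower bound.

\medskip\noindent{\em Upper bound.} Identity (\ref{lr}) holds for every $u>1$, with $\sigma_0$ defined as above. It shows that $F_S>u$ exactly when $dP^1/dP^0>e^{K(u)}$. Markov's inequality under $P^0$ thus gives $P(F_{m,\nu}>u)\le e^{-K(u)}$.

Fix $0<\delta<\min(\eta,1/2)$. Apply Theorem \ref{thm1} with $\delta$ in place of $\eta$, with $c=2+1/\eta$ and $\tau=p$, and with $\hat S$ the \textsc{cmc}. That is, $\hat S$ is a smallest $T$ with $\|Q_T\by\|^2\le\kappa\hat\sigma^2$. For large $m$, (\ref{tau}) holds and $c_m=(1-\delta)(2+b/m)>1$.

The law of $(\by^*-\bX\bb)/\sigma$ does not depend on $\bb$ or $\sigma$. We may therefore choose $\kappa$ so large that, whenever $S(\bb)=S$, the \textsc{cmc} applied to $\by^*$ rejects $S$ with probability at most $e^{-K(c_m)}$. With the design and $\kappa$ fixed, let $\min_{j\in S}|\beta_j|/\sigma\to\infty$. As $\bX$ has full rank, the distance from $\bX\bb/\sigma$ to each $V_T$ with $T\not\supset S$ diverges uniformly. All such $T$ are then rejected with probability tending to one, and $S$ is selected if it is accepted. By (\ref{bound}),
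\[
\err(\tb,S)\le5e^{-K(c_m)}.
\]
Letting $m\to\infty$ and then $\delta\to0$, and using (\ref{K}), completes the proof. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.
\item Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. {\em Ann. Statist.} 12, 864--879.
\item Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. {\em J. Amer. Statist. Assoc.} 87, 738--754.
\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\em Ann. Statist.} 46, 1837--1875.
\item Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). {\em Schr\"odinger Operators}. Springer.
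\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\em J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. {\em Ann. Statist.} 22, 1947--1975.
\item George, E. I. (1986). Minimax multiple shrinkage estimation. {\em Ann. Statist.} 14, 188--205.
\item Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. {\em Ann. Math. Statist.} 23, 396--407.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\em J. Econometrics} 142, 201--211.
\item Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.
\item Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. {\em J. R. Statist. Soc. B} 72, 417--473.
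\item Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\em Ann. Math. Statist.} 43, 1481--1490.
\item Shannon, C. E. (1948). A mathematical theory of communication. {\em Bell System Tech. J.} 27, 379--423 and 623--656.
\item Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.} 9, 1135--1151.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. {\em Ann. Statist.} 46, 679--710.
\item Tsao, M. (2019). A constrained minimum criterion for model selection. arXiv:1911.03873.
\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? {\em Biometrika} 92, 937--950.
\item Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. {\em Ann. Statist.} 33, 101--125.
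\end{list}}

\end{document}
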